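# The Optimal Rate of Multi-Agent Online Meta-Learning under Limited Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent online meta-learning, each of $N$ agents solves $T$ online learning tasks of $m$ rounds and communicates with its neighbors once per task. Lin, Dedeoglu and Zhang bounded the agent-task-averaged regret by $O\big(V+(1+1/V)/\sqrt{NT}\big)\sqrt m$, where $V^2$ is the variance of the task optima. Their analysis requires $N=o(T^{1/3})$, and its constants depend on the spectral gap. We show that the optimal rate is much faster. For $G$-Lipschitz convex losses on a domain of diameter $H$, we obtain
$$G\sqrt m\left[V+O\left(\frac HT+\frac{V\ln T}{NT}\right)\right]$$
on every connected graph and for all $N$ and $T$. The algorithm sends at most one model-sized vector per message and knows nothing about $V$, $N$, $T$ or the graph. We also compute the exact minimax regret on high-dimensional Euclidean balls, for every graph and horizon. It shows that the coefficient $1$ of $V$ and both remainder terms are optimal. Finally, we prove that the mirror-descent regret bound used in earlier work cannot give a remainder below order $H/\sqrt{NT}$ uniformly in $V$. We pass this barrier by learning a third meta-parameter, a cutoff beyond which a task is treated as an outlier.

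**Keywords:** multi-agent network, online meta-learning, fast rates, minimax regret

## 1 Introduction

Gradient-based meta-learning uses past tasks to choose the initialization and learning rate for a new task [7]. In its online form, the tasks arrive in sequence and each is an online convex optimization (OCO) problem [12, 13]. If the task optima have standard deviation $V$, a well-tuned learner pays regret of order $V\sqrt m$ per task. This can be far below the $H\sqrt m$ paid by a learner that knows only the diameter $H$ of the domain.

Finding the right tuning takes many tasks. To shorten this cold start, Lin, Dedeoglu and Zhang [16] let $N$ agents share information over a graph, with one communication step per task. Their main theorem states that their algorithm MAOML has agent-task-averaged regret (ATAR)
$$\mathbb E[\mathbf R_a]=O\left(\frac{1+1/V}{\sqrt{NT}}+V\right)\sqrt m. \tag{1}$$
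The proof uses a regret bound for gradient tracking that requires $N=o(T^{1/3})$ and depends on the spectral gap. The rate $1/\sqrt{NT}$ is optimal for general stochastic convex optimization, but the meta-level problem has more structure. This raises two questions: *1) How fast can the ATAR approach its optimal limit when $V$ is unknown? 2) How does that rate depend on the network?*

We answer both. A rate of approach is meaningful only if the constant in the limit is fixed, so we measure the *excess* over $GV\sqrt m$. We show that this is the exact worst-case limit for tasks of variance $V^2$.

Our contributions are the following.

- We bound the regret of every agent on every task (Theorem 1). If $K$ earlier tasks can have influenced the agent, its excess is $O(V/K+He^{-cK})\,G\sqrt m$. There is no factor $1/V$ and no dependence on higher moments of the task distribution.

- We give a decentralized algorithm with short messages, G-MAOML, whose excess ATAR is $O\big(H/T+V\ln T/(NT)\big)\,G\sqrt m$ on every connected graph (Theorem 2). This is our main result. The remainder is $o(1/\sqrt{NT})$ whenever $N=o(T)$.

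- We show that the change of within-task algorithm is essential. The mirror-descent bound optimized in [13, 16] has worst-case excess $\Omega(H/\sqrt{NT})\,G\sqrt m$ under every tuning rule (Proposition 1).

- We find the exact minimax ATAR on every graph in high dimension (Theorem 3). It matches Theorem 2 term by term, even against algorithms that know $V$ and send unlimited messages.

Section 2 reviews earlier work. Section 3 sets up the problem and the within-task algorithm, and Section 4 shows how to learn its parameters. Section 5 presents G-MAOML, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

*Online meta-learning.* Khodak, Balcan and Talwalkar [12] bound the task-averaged regret by the maximal deviation of the optima, with lower bounds that are tight up to constant factors. Their ARUBA framework [13] replaces this deviation by $V$ and allows arbitrary task sequences. It gives fast rates when $V$ is known. When $V$ must be learned, its remainder is $\tilde O(\min\{(1+1/V)/\sqrt T,\,T^{-1/4}\})$. Meunier and Alquier [18] also learn the initialization and step size. Guan and Xiong [10] obtain a remainder close to $T^{-1/2}$ for piecewise Lipschitz losses. Denevi, Stamos and Pontil [4] avoid tuning through a parameter-free within-task learner, at the price of a logarithmic factor in the leading term. In batch settings, Riou et al. [21] prove fast rates for learning Gibbs priors, and Konobeev et al. [15] prove lower bounds in a Gaussian regression model. All of these works consider one agent.

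*Distributed optimization.* Dekel et al. [3] obtain linear speedup by aggregating mini-batches over a tree. Eisen et al. [5] and Kluger et al. [14] greatly enlarge the number of agents for which gossip methods keep the rate $1/\sqrt{NT}$. That rate cannot be improved in their general setting, so their guarantees do not lower the rate in (1). Tyurin and Richtárik [24] express optimization complexity through graph distances instead of the spectral gap, as we do for meta-learning.

*Techniques.* Our within-task algorithm is built from known parts. These are aggregation with almost no regret to a preferred expert [6, 11], in the form given by Sani et al. [22], and learners on nested balls [9]. Our analysis uses exchangeability in the manner of leave-one-out bounds [8]. Electing local minima of random labels goes back to Luby [17]. Theorem 3 combines Pinsker's Gaussian-prior argument [20] with the use of a fresh orthogonal direction in each round [1]. Proposition 2 rests on the trade-off for parameter-free learning found in [23]. The main new ingredient is the learned cutoff and its analysis in Lemmas 3 and 4.

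The closest work is [16]. We keep its task model and its budget of one communication step per task. We differ in three ways: 1) the meta-parameters are fitted directly instead of by gradient steps; 2) agents aggregate over randomly formed trees instead of using a fixed gossip matrix; 3) the within-task learner is protected against outlying tasks.

## 3 Multi-Agent Online Meta-Learning

### 3.1 Problem Formulation

The agents are the vertices of a connected undirected graph. At time $t=1,\dots,T$, agent $n$ receives a task consisting of losses $l^1_{t,n},\dots,l^m_{t,n}$ on a compact convex set $\Theta\subset\mathbb R^d$. In round $i$ it plays $\theta^i_{t,n}\in\Theta$ and then observes $l^i_{t,n}$. After the task it knows a minimizer $\theta^*_{t,n}$ of $\sum_i l^i_{t,n}$, as in [13, 16], and it exchanges one message with each neighbor. The task regret and the ATAR are
$$\mathbf R_{t,n}=\sum_{i=1}^m\big[l^i_{t,n}(\theta^i_{t,n})-l^i_{t,n}(\theta^*_{t,n})\big],\qquad \mathbf R_a=\frac1{NT}\sum_{n=1}^N\sum_{t=1}^T\mathbf R_{t,n}.$$

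The tasks, together with their minimizers, are drawn i.i.d. from an unknown distribution, independently of the algorithm's random seed. The losses within a task may be arbitrarily dependent.

Let $\omega$ be differentiable and $1$-strongly convex on $\Theta$ with respect to a norm $\|\cdot\|$. Put
$$\mathcal B(\theta\|\phi)=\omega(\theta)-\omega(\phi)-\langle\nabla\omega(\phi),\theta-\phi\rangle,\qquad D(\theta,\phi)=\sqrt{2\mathcal B(\theta\|\phi)}\ \ge\|\theta-\phi\|.$$
Task similarity is measured by
$$V^2=\min_{\phi\in\Theta}\mathbb E\,D(\theta^*,\phi)^2.$$
In the notation of [16], $V=\sqrt2\,V_\phi$.

**Assumption 1.** The losses are convex, with subgradients of dual norm at most $G$, and $D\le H$ on $\Theta\times\Theta$.

**Assumption 2.** For some inner-product norm $|\cdot|$ and some $\kappa\ge1$, we have $|\theta-\phi|^2\le D(\theta,\phi)^2\le\kappa|\theta-\phi|^2$ on $\Theta\times\Theta$.

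Assumption 2 follows from strong convexity and the smoothness of $\mathcal B(\theta\|\cdot)$ assumed in [16]. For Euclidean regularization, $\kappa=1$ and $V^2$ is the variance of $\theta^*$. The abstract and introduction treat $\kappa$ as a constant. From now on, $C$ and $c$ denote positive absolute constants that may change from line to line.

Let $N_n(h)$ be the number of agents within $h$ hops of $n$, including $n$. Task $(s,j)$ is *visible* at $(t,n)$ if $s<t$ and $j$ is within $t-s$ hops of $n$. By induction on $t$, everything agent $n$ knows before task $t$ is a function of the visible tasks and the random seed. The number of visible tasks is
$$K_{t,n}=\sum_{h=1}^{t-1}N_n(h)\le N(t-1).$$

### 3.2 Task-Level OCO with a Cutoff

Online mirror descent (OMD) on a closed convex set $\Theta'\subseteq\Theta$, with initialization $\phi\in\Theta'$ and *scale* $v>0$, is defined by
$$x^1=\phi,\qquad x^{i+1}=\arg\min_{x\in\Theta'}\Big\{\frac{v}{G\sqrt m}\langle g^i,x\rangle+\mathcal B(x\|x^i)\Big\}.$$
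For any vectors $g^i$ of dual norm at most $G$ and any $u\in\Theta'$, the standard bound [19, Chapter 6] is
$$\sum_{i=1}^m\langle g^i,x^i-u\rangle\le G\sqrt m\left(\frac v2+\frac{D(u,\phi)^2}{2v}\right). \tag{2}$$
The *default learner* is OMD on $\Theta$ with any initialization and $v=H$. Its regret is at most $GH\sqrt m$.

The quadratic term in (2) makes a rare distant task very expensive, and this makes $v$ hard to learn. We therefore rely on scale $v$ only within distance $av$ of $\phi$, where $a\ge2$ is a *cutoff*. Copies of OMD with larger scales guard against more distant optima.

> **Algorithm 1: Guarded OMD$(\phi,v,a)$**
>
> 1. Let $\tau_j=2^jav$ and $\Theta_j=\{\theta\in\Theta:D(\theta,\phi)\le\tau_j\}$. Let $J\ge0$ be the least index with $\tau_J\ge H$.
> 2. For $0\le j\le J$, start a copy $x_j$ of OMD on $\Theta_j$ at $\phi$. Copy $0$ has scale $v$, and copy $j\ge1$ has scale $\tau_j$.
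> 3. For $1\le j\le J$, set $\lambda_j=7\ln(2^ja)$, $\eta_j=\min\{1/2,\sqrt{\lambda_j/m}\}$ and $q_j=e^{-\lambda_j}$.
> 4. In each round:
>    - Set $y_0=x_0$. For $j=1,\dots,J$, set $w_j=q_j/(1+q_j)$ and $y_j=(1-w_j)y_{j-1}+w_jx_j$.
>    - Play $y_J$ and take a subgradient $g$ of the loss there.
>    - For $j\ge1$, set $\delta_j=\langle g,y_{j-1}-x_j\rangle/(2G\tau_j)$ and multiply $q_j$ by $1+\eta_j\delta_j$.
>    - Update every copy $x_j$ with $g$.

Each round uses one subgradient and $J+1$ mirror steps.

**Lemma 1.** *Under Assumption 1, the regret of Algorithm 1 on any task is at most $G\sqrt m\,\psi_{v,a}(r)$, where $r=D(\theta^*,\phi)$ and*
$$\psi_{v,a}(r)=\frac v{a^6}+\begin{cases}\dfrac v2+\dfrac{r^2}{2v},& r\le av,\\[2mm] 38\,r\sqrt{\ln(2r/v)},& r>av.\end{cases}$$

Thus the guard costs $va^{-6}$ on every task. In return, the regret grows almost linearly beyond the cutoff.

## 4 Network-Level Learning of the Meta-Model

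### 4.1 Fitting the Meta-Model

We fit the three parameters on three disjoint batches of task optima. Each step needs only sums over its batch, so it can be carried out over a tree. Let $A=2^9$ and $\mathcal A=\{A,2A,4A,\dots\}$.

> **Algorithm 2: Fit$(\mathcal S_1,\mathcal S_2,\mathcal S_3)$**, for batches of $k$ optima each
>
> 1. Set $\phi=\frac1k\sum_{\theta\in\mathcal S_1}\theta$.
> 2. Set $v^2=\varepsilon^2+\frac1{k+1}\sum_{\theta\in\mathcal S_2}D(\theta,\phi)^2$, where $\varepsilon=2He^{-(k+1)/160^2}$.
> 3. For each $b\in\mathcal A$ with $b^6<k$, let $Z(b)$ count the $\theta\in\mathcal S_3$ with $D(\theta,\phi)>bv$. Let $a$ be the least $b\in\mathcal A$ such that $b^6\ge k$ or $Z(b)\ge kb^{-6}$.

### 4.2 Performance Analysis

In the next three lemmas, the batches and a fresh optimum $\theta^*$ are i.i.d., and $r=D(\theta^*,\phi)$. The first lemma controls the initialization.

**Lemma 2.** *Under Assumption 2, $\mathbb E\,r^2\le V^2(1+\kappa/k)$.*

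Estimating the scale causes an error governed by the fourth moment of $r/v$. Without a cutoff, this moment can be of order $H^2/V^2$. The next lemma shows that the learned cutoff keeps it bounded. It also shows that the cost of the guard can be charged to the outliers.

**Lemma 3.** *Conditionally on $\phi$ and $v$,*
$$\text{(a)}\quad\mathbb E\,a^{-6}\le\frac4k+6\Pr(r>av),\qquad\qquad\text{(b)}\quad\mathbb E\big[(r/v)^4\,\mathbf 1\{Av<r\le av\}\big]\le1.$$

On an outlier, Algorithm 1 saves enough over the quadratic bound to pay this charge. This leads to the key estimate.

**Lemma 4.** *Under Assumptions 1 and 2, Algorithm 1 with the parameters from Algorithm 2 has expected regret on the fresh task at most*
$$G\sqrt m\left(1+\frac{2^{17}}k\right)\Big(V\sqrt{1+\kappa/k}+\varepsilon\Big)\ \le\ G\sqrt m\left[V+\frac{C\kappa V}k+CHe^{-ck}\right].$$

Suppose first that messages may be long. In the *relay algorithm*, agents forward all optima they know, tagged by origin. Before each task, an agent splits its visible optima by index into three batches of size $\lfloor K_{t,n}/3\rfloor$ and runs Algorithms 2 and 1. If $K_{t,n}<3$, it runs the default learner.

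**Theorem 1.** *Under Assumptions 1 and 2, the relay algorithm satisfies, for every agent $n$ and task $t$,*
$$\mathbb E[\mathbf R_{t,n}]\le G\sqrt m\left[V+\frac{C\kappa V}{K_{t,n}+1}+CHe^{-cK_{t,n}}\right].$$

**Remark 1.** (1) The network enters only through $K_{t,n}$. For $t\ge2$, this is of order $t\min\{t,N\}$ on a path, $t\min\{t^2,N\}$ on a square grid and $Nt$ on a complete graph. (2) Once $t$ exceeds twice the diameter of the graph, $K_{t,n}\ge N(t-1)/2$. The excess bound of every agent then improves on that of a lone agent by a factor of order at least $N$, where (1) suggests $\sqrt N$.

## 5 G-MAOML

We now restrict message size. The *guarded* algorithm G-MAOML works in stages $h=1,2,4,\dots$. In each stage the agents partition themselves into trees of depth at most $h$, called *cells*, and each cell runs Algorithm 2.

Stage $h$ occupies tasks $11h,\dots,22h-1$ and the exchanges that follow them. It consists of eleven *periods* of $h$ tasks each.

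> **Algorithm 3: G-MAOML**
>
> *Within-task adaptation.* On tasks $t<22$, run the default learner. On tasks $22h\le t<44h$, run Algorithm 1 with the parameters received in stage $h$.
>
> *Meta-update in stage $h$.*
>
> 1. **Period 1.** Each agent draws a uniform label in $[0,1]$ and repeatedly forwards the smallest label it has seen. It becomes a leader if its own label is the smallest within $h$ hops, or is at most $(\ln h)/h$.
> 2. **Period 2.** Each leader starts a cell. At each exchange, an unassigned agent with an assigned neighbor takes one such neighbor as its parent and records its depth. Ties are broken independently of the tasks. Agents still unassigned at the end form singleton cells.
> 3. **Periods 3–11.** Each cell performs the three steps of Algorithm 2, using three periods per step:
>    - Every member accumulates the required sums over its $h$ new optima.
>    - The sums are added up the tree. An agent at depth $j$ transmits at exchange $h-j+1$ of the period.
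>    - The root sends the resulting parameter down the tree.
>
>    The batch size $k$ is $h$ times the size of the cell. It is computed and distributed along with $\phi$.

Each message at time $t$ contains at most one vector in $\mathbb R^d$ and $O(\ln(Nt))$ scalars. No past tasks are stored, and the only numerical inputs are $G$, $H$ and $m$.

### 5.1 Performance Analysis

The sum over agents of the inverse cell size equals the number of cells. It therefore suffices to show that there are few cells.

**Lemma 5.** *On every connected graph, the expected number of cells in stage $h$ is at most $1+N(2+\ln h)/h$.*

Lemmas 4 and 5 give the main result.

**Theorem 2.** *Under Assumptions 1 and 2, for every connected graph and all $N,T,m\ge1$, G-MAOML satisfies*
$$\mathbb E[\mathbf R_a]\le G\sqrt m\left[V+C\,\frac{H+\kappa V}{T}+C\,\frac{\kappa V\ln T}{NT}\right].$$

For comparison, consider algorithms that run plain OMD with learned parameters $(\phi_{t,n},v_{t,n})$. Let $\bar{\mathbf R}_a$ be the average over agents and tasks of the right side of (2) at $u=\theta^*_{t,n}$. Up to normalization, this is the quantity bounded in [13, 16].

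**Proposition 1.** *(a) Modify G-MAOML to run plain OMD on $\Theta$, with $\varepsilon^2=H^2/(k+1)$ in Algorithm 2. Then, under Assumptions 1 and 2,*
$$\mathbb E[\bar{\mathbf R}_a]\le G\sqrt m\left[V+C\kappa\min\left\{\frac H{\sqrt{NT}}+\frac{H\ln^{3/2}(eT)}T,\ \ \frac{H^2}{VT}\Big(1+\frac{\ln T}N\Big)\right\}\right].$$

*(b) Let $\Theta=[0,H]$ with Euclidean regularization. For every rule that chooses $(\phi_{t,n},v_{t,n})$ from the visible tasks, some task distribution gives*
$$\mathbb E[\bar{\mathbf R}_a]\ge G\sqrt m\left[V+\frac H{400\sqrt{NT}}\right].$$

**Remark 2.** (1) Compared with (1), Theorem 2 has a faster rate and the exact leading constant. It also removes the factor $1/V$, the spectral gap and the restriction on $N$. (2) Proposition 1(a) improves (1) even if the within-task learner must be plain OMD. (3) Proposition 1(b) shows that Theorem 2 is false for $\bar{\mathbf R}_a$. No better network-level optimizer for the OMD bound could prove it.

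## 6 Lower Bounds

The lower bounds apply to all randomized algorithms with one exchange per task. Such an algorithm may know the graph, observe entire loss functions and send messages of any length.

Let $\Theta$ be the Euclidean ball of radius $S$ centered at the origin of $\mathbb R^d$, so that $H=2S$. For $0<V\le S$, let $\mathcal P_V$ be the class of distributions over tasks with convex $G$-Lipschitz losses whose optimum has variance at most $V^2$. Put $U^2=S^2-V^2$ and
$$\Gamma(K)=\sqrt{V^2+\frac{V^2U^2}{V^2+KU^2}}.$$

**Theorem 3.** *For every connected graph and all $T,m\ge1$,*
$$\lim_{d\to\infty}\ \inf_{\rm algorithms}\ \sup_{\mathcal P_V}\ \mathbb E[\mathbf R_a]=\frac{G\sqrt m}{NT}\sum_{n=1}^N\sum_{t=1}^T\Gamma(K_{t,n}),$$
*where the algorithms may know $V$. For a single task regret $\mathbf R_{t,n}$, the corresponding limit is $G\sqrt m\,\Gamma(K_{t,n})$. The upper bounds hold in every dimension.*

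**Corollary 1.** *If $V\le H/4$, then $\Gamma(K)\ge V+V/(4K)$ for $K\ge1$, and the limiting minimax ATAR is at least*
$$G\sqrt m\left[V+\frac H{4T}+\frac{V\ln T}{4NT}\right].$$

The exponential term of Theorem 1 does not appear in Theorem 3. The next result shows that it is a necessary price for not knowing $V$.

**Proposition 2.** *Let $\Theta=[0,H]$, $\beta\ge1$ and $K=K_{t,n}\ge1$, and let $m\ge4096\beta^2K$ be even. If an algorithm satisfies $\mathbb E[\mathbf R_{t,n}]\le G\sqrt m(\beta V+\Delta)$ for every task distribution, then $\Delta\ge He^{-3072\beta^2K}$.*

**Remark 3.** (1) In the high-dimensional Euclidean case with $V\le H/4$, the optimal excess ATAR is $\Theta\big(H/T+V\ln T/(NT)\big)\,G\sqrt m$ on every connected graph. Short messages and ignorance of $V$ and of the graph cost only a constant factor in the excess. (2) Collaboration divides the excess on late tasks by a factor of order $N$. It divides the excess ATAR by at most $O(1+(V/H)\ln T)$, because nothing helps an agent on its first task.

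## 7 Conclusion

We determined the optimal rate of multi-agent online meta-learning with one communication step per task. The ATAR approaches $GV\sqrt m$ at rate $H/T+V\ln T/(NT)$ on every connected graph, and a decentralized algorithm attains this rate without knowing the task similarity.

The results are theoretical, and the absolute constants in the remainders of Theorems 1 and 2 are large. Optimality is in the worst case over distributions of a given variance and over the dimension. We leave open the best dependence on $\kappa$ and the exact minimax value in fixed dimension.

# Appendix

## A Preliminaries

We use two standard bounds for a binomial variable $Z$. They follow from the inequalities of Chernoff and Chebyshev:
$$\Pr(Z\ge x)\le2^{-x}\ \text{ for }x\ge6\,\mathbb EZ,\qquad \Pr(Z\le\mathbb EZ/2)\le4/\mathbb EZ. \tag{3}$$

We also need the following version of the aggregation bound in [22].

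**Lemma 6.** *Let $\lambda\ge1$, $\eta=\min\{1/2,\sqrt{\lambda/m}\}$ and $\delta^1,\dots,\delta^m\in[-1,1]$. Put $q^1=e^{-\lambda}$, $q^{i+1}=q^i(1+\eta\delta^i)$ and $w^i=q^i/(1+q^i)$. Then*
$$-\sum_iw^i\delta^i\le2e^{-\lambda}\sqrt m,\qquad\sum_i(1-w^i)\delta^i\le3\sqrt{\lambda m}.$$

*Proof.* We have $1+q^{i+1}=(1+q^i)(1+\eta w^i\delta^i)$. Taking logarithms and using $\ln(1+x)\le x$ gives
$$\eta\sum_iw^i\delta^i\ge\ln(1+q^{m+1})-e^{-\lambda}.$$
The first claim follows because $1/\eta\le2\sqrt m$.

If $m\le4\lambda$, the second sum is at most $m\le2\sqrt{\lambda m}$. Otherwise $\eta=\sqrt{\lambda/m}$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\ln(1+q^{m+1})\ge\ln q^{m+1}\ge-\lambda+\eta\sum_i\delta^i-\eta^2m.$$
Hence $\eta\sum_i(1-w^i)\delta^i\le2\lambda+e^{-\lambda}\le3\lambda$. ∎

## B Regret Analysis

### B.1 Proof of Lemma 1

The sets $\Theta_j$ are convex and nested, so $y_j\in\Theta_j$ in every round. Thus $\|y_{j-1}-x_j\|\le2\tau_j$ and $|\delta_j|\le1$. By construction,
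$$\langle g,y_j-y_{j-1}\rangle=-2G\tau_jw_j\delta_j,\qquad\langle g,y_j-x_j\rangle=2G\tau_j(1-w_j)\delta_j.$$
For a sequence $z=(z^i)$, write $L(z)=\sum_i\langle g^i,z^i-\theta^*\rangle/(G\sqrt m)$. By convexity, the regret is at most $G\sqrt m\,L(y_J)$. Lemma 6 gives, for $j\ge1$,
$$L(y_j)\le L(y_{j-1})+4v(2^ja)^{-6},\qquad L(y_j)\le L(x_j)+6\tau_j\sqrt{\lambda_j}.$$
Summing the first inequality shows that $L(y_J)\le L(y_j)+va^{-6}$ for every $0\le j\le J$.

If $r\le av$, then $\theta^*\in\Theta_0$, and (2) gives $L(y_0)\le v/2+r^2/(2v)$.

If $r>av$, then $r\le H\le\tau_J$ implies $\tau_{j-1}<r\le\tau_j$ for some $j\ge1$. By (2), $L(x_j)\le\tau_j$. Since $\tau_j<2r$ and $\lambda_j=7\ln(\tau_j/v)$,
$$L(y_j)\le7\tau_j\sqrt{\lambda_j}\le14\sqrt7\,r\sqrt{\ln(2r/v)}\le38\,r\sqrt{\ln(2r/v)}.\qquad∎$$

### B.2 Proof of Lemma 2

Let $\mu=\mathbb E\theta^*$. Expanding the definition of $\mathcal B$ gives, for each fixed $\phi$, the identity [2]
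$$\mathbb E\,D(\theta^*,\phi)^2=\mathbb E\,D(\theta^*,\mu)^2+D(\mu,\phi)^2.$$
In particular, $V^2=\mathbb E\,D(\theta^*,\mu)^2$. The sample mean $\phi$ is independent of $\theta^*$, and Assumption 2 gives
$$\mathbb E\,D(\mu,\phi)^2\le\kappa\,\mathbb E|\phi-\mu|^2=\frac\kappa k\,\mathbb E|\theta^*-\mu|^2\le\frac{\kappa V^2}k.\qquad∎$$

### B.3 Proof of Lemma 3

Condition on $\phi$ and $v$, and put $p(b)=\Pr(r>bv)$. Then $Z(b)$ is binomial with parameters $k$ and $p(b)$. The cutoff $a$ is independent of $r$, so $\mathbb E\,p(a)=\Pr(r>av)$.

(a) Let $\mathcal A'=\{b\in\mathcal A:b^6<k,\ b^{-6}>6p(b)\}$. If $a\notin\mathcal A'$, then $a^{-6}\le1/k+6p(a)$.

For $b\in\mathcal A'$, put $x_b=kb^{-6}>1$. The event $a=b$ requires $Z(b)\ge x_b$, which has probability at most $2^{-x_b}$ by (3). Therefore
$$\mathbb E\,a^{-6}\le\frac1k+6\Pr(r>av)+\frac1k\sum_{b\in\mathcal A'}x_b2^{-x_b}.$$
We have $x2^{-x}\le2/x$ for $x>0$, and distinct values $x_b$ differ by a factor of at least $64$. The last sum is thus at most $2\cdot64/63<3$.

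(b) We first show that
$$p(b)\Pr(a>b)\le4b^{-6}\qquad\text{for all }b\in\mathcal A.$$
This is clear if $p(b)\le2b^{-6}$. It is also clear if $b^6\ge k$, because then $a\le b$. In the remaining case, $a>b$ requires $Z(b)<kb^{-6}<kp(b)/2$. By (3), the product is then at most $4/k\le4b^{-6}$.

If $Av<r\le av$, then $bv<r\le2bv$ for some $b\in\mathcal A$ with $b<a$. The expectation in (b) is therefore at most
$$\sum_{b\in\mathcal A}16b^4p(b)\Pr(a>b)\le64\sum_{b\in\mathcal A}b^{-2}\le1.\qquad∎$$

### B.4 Proof of Lemma 4

Put $M=k+1$ and $s=\sqrt{v^2+r^2/M}\ge v$. Given $\phi$, the quantity $s^2-\varepsilon^2$ is the average of $M$ i.i.d. squared distances, one of which is $r^2$. By exchangeability and Jensen's inequality,
$$\mathbb E\frac{r^2}s=\mathbb E\frac{s^2-\varepsilon^2}s\le\mathbb Es,\qquad\mathbb Es\le\sqrt{\mathbb Er^2}+\varepsilon. \tag{4}$$
We will compare the regret with $s/2+r^2/(2s)$, whose expectation is at most $\mathbb Es$.

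On the event $r>av$, write $\Lambda=\sqrt{\ln(2r/v)}$. On this event $6v\le2r\Lambda$. Multiplying Lemma 3(a) by $v$ and taking expectations therefore gives
$$\mathbb E\,\psi_{v,a}(r)\le\frac{4\,\mathbb Ev}k+\mathbb E\left[\Big(\frac v2+\frac{r^2}{2v}\Big)\mathbf 1\{r\le av\}+40r\Lambda\,\mathbf 1\{r>av\}\right]. \tag{5}$$

*The case $r>av$.* Here $r/v>512$. Since $160\sqrt{\ln(2x)}\le x$ for $x\ge512$, we have $160\Lambda\le r/v$. Also $2r/v\le2H/\varepsilon=e^{M/160^2}$, so $160\Lambda\le\sqrt M$. It follows that
$$s\le v+\frac r{\sqrt M}\le\frac r{80\Lambda},\qquad\text{and hence}\qquad40r\Lambda\le\frac{r^2}{2s}.$$

*The case $r\le av$.* We use $v/2\le s/2$ and
$$\frac{r^2}{2v}-\frac{r^2}{2s}=\frac{r^4}{2Mvs(s+v)}\le\frac{r^4}{4Mv^2s}\le\frac{A^2}{4M}\cdot\frac{r^2}s+\frac v{4M}\Big(\frac rv\Big)^4\mathbf 1\{Av<r\le av\}.$$

Substitute both cases into (5), and apply (4) and Lemma 3(b). This yields
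$$\mathbb E\,\psi_{v,a}(r)\le\left(1+\frac4k+\frac{A^2}{4M}+\frac1{4M}\right)\mathbb Es\le\left(1+\frac{2^{17}}k\right)\Big(\sqrt{\mathbb Er^2}+\varepsilon\Big).$$
Lemmas 1 and 2 now give the first bound of Lemma 4. The second follows from $\sqrt{1+\kappa/k}\le1+\kappa/(2k)$ and $\kappa,k\ge1$. ∎

### B.5 Proof of Theorem 1

Under relaying, agent $n$ knows all $K_{t,n}$ visible optima before task $t$. They are i.i.d. and independent of that task. If $K_{t,n}\ge3$, apply Lemma 4 with $k=\lfloor K_{t,n}/3\rfloor\ge(K_{t,n}+1)/6$. Otherwise the regret is at most $GH\sqrt m$, which the last term of the bound covers. ∎

## C Analysis of G-MAOML

### C.1 Proof of Lemma 5

Every cell is rooted at a leader or is a singleton with no leader within $h$ hops. Connectivity gives $N_n(h)\ge\min\{h+1,N\}$. So agent $n$ is a leader with probability at most
$$\frac{\ln h}h+\frac1{N_n(h)}\le\frac{\ln h}h+\frac1h+\frac1N.$$

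Next we bound the probability that $n$ has no leader within $h$ hops. If $N_n(h)=N$, this cannot happen, since the agent with the globally smallest label is a leader. Otherwise $N_n(h)>h$, and all of these agents must have labels above $(\ln h)/h$. This has probability at most $(1-(\ln h)/h)^h\le1/h$.

Summing the two bounds over $n$ proves the lemma. ∎

### C.2 Proof of Theorem 2

Fix $t\ge22$, and let $h$ be the power of two with $22h\le t<44h$. Condition on the cells of stage $h$, which are independent of the tasks. Let $k_n$ be $h$ times the size of the cell of agent $n$.

The three batches of this cell come from disjoint periods before task $t$. Hence Lemma 4 applies with $k=k_n\ge h$. The sum $\sum_nh/k_n$ is the number of cells, so Lemma 5 gives
$$\mathbb E\,\frac1N\sum_n\frac1{k_n}\le\frac1{Nh}+\frac{2+\ln h}{h^2}\le C\left(\frac1{Nt}+\frac{\ln t}{t^2}\right). \tag{6}$$
Therefore
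$$\frac1N\sum_n\mathbb E[\mathbf R_{t,n}]\le G\sqrt m\left[V+C\kappa V\Big(\frac1{Nt}+\frac{\ln t}{t^2}\Big)+CHe^{-ct}\right].$$

Each of the first 21 tasks costs at most $GH\sqrt m$. The series $\sum_t(\ln t)/t^2$ and $\sum_te^{-ct}$ converge, and $\sum_{t=22}^T1/t\le\ln T$. Summing over $t$ and dividing by $T$ completes the proof. ∎

### C.3 Proof of Proposition 1

(a) Let $r_1,\dots,r_k$ be the distances $D(\theta,\phi)$ in the second batch. Put $s_0^2=(r^2+\sum_jr_j^2)/(k+1)$. Since $r\le H$, we have $s_0\le v$. With the convention $0/0=0$, exchangeability gives
$$\mathbb E[r^2/v]\le\mathbb E[r^2/s_0]=\mathbb Es_0\le\mathbb Ev.$$
Using Jensen's inequality, Lemma 2 and $V\le H$,
$$\mathbb E\Big[\frac v2+\frac{r^2}{2v}\Big]\le\mathbb Ev\le\sqrt{V^2+\frac{2\kappa H^2}k}\le V+\min\left\{H\sqrt{\frac{2\kappa}k},\ \frac{\kappa H^2}{Vk}\right\}.$$
Average over agents and cells using (6), with Jensen's inequality for the square root. Then sum over $t$, using $\sum_{t\le T}(Nt)^{-1/2}\le2\sqrt{T/N}$ and $\sum_{t\le T}\sqrt{\ln t}/t\le\ln^{3/2}(eT)$. The first 21 tasks add at most $21GH\sqrt m/T$, which both terms of the minimum absorb.

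(b) Use tasks with $l^i(\theta)=G|\theta-\theta^*|$. Under $P_0$, let $\theta^*=0$. Under $P_1$, let $\theta^*=H$ with probability $p=1/(2NT)$ and $\theta^*=0$ otherwise. Then $V=0$ under $P_0$, and $V\le H\sqrt p$ under $P_1$.

Choose $(t,n)$ uniformly. Let $(\phi,v)$ be the output of the rule when all visible optima are $0$, and put
$$u=\frac v2+\frac{\phi^2}{2v}\ge\max\{\phi,v/2\}.$$
If $\mathbb Eu\ge H\sqrt p/256$, then $P_0$ proves the claim.

Otherwise, Markov's inequality gives $u\le H\sqrt p/128$ with probability at least $1/2$. On this event $\phi\le H/2$ and $v\le H\sqrt p/64$, so $(H-\phi)^2/(2v)\ge8H/\sqrt p$. Under $P_1$, given $(t,n)$ and the seed, the probability that all visible optima are $0$ and the current one is $H$ is at least $p/2$. Hence
$$\frac{\mathbb E[\bar{\mathbf R}_a]}{G\sqrt m}\ge\frac12\cdot\frac p2\cdot\frac{8H}{\sqrt p}=2H\sqrt p\ge V+H\sqrt p.\qquad∎$$

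## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

*Upper bound.* Relay all optima, and fix $(t,n)$ with $K=K_{t,n}$. If $K=0$, take $\phi=0$, so that $\|\theta^*-\phi\|\le S=\Gamma(0)$.

If $K\ge1$, let $\phi$ be the mean of the visible optima multiplied by $\lambda=KU^2/(V^2+KU^2)$. Let $\theta^*$ have mean $\mu$ and variance $\sigma^2\le V^2$. Since $\|\mu\|^2\le S^2-\sigma^2$,
$$\mathbb E\|\theta^*-\phi\|^2\le\sigma^2+\frac{\lambda^2\sigma^2}K+(1-\lambda)^2(S^2-\sigma^2).$$
The right side is nondecreasing in $\sigma^2$ and equals $\Gamma(K)^2$ at $\sigma=V$.

In both cases, (2) shows that Euclidean OMD with $v=\Gamma(K)$ has expected regret at most $G\sqrt m\,\Gamma(K)$.

*Lower bound.* Let $p=\lfloor d/m\rfloor$, and split the first $mp$ coordinates into $m$ blocks of size $p$. Write $\theta_{[i]}$ for block $i$ of $\theta$. For $z\in\mathbb R^{mp}\subseteq\mathbb R^d$, let $\mathcal T(z)$ be the task with losses
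$$l^i(\theta)=G\|\theta_{[i]}-z_{[i]}\|,$$
whose designated optimum is the minimizer of least norm. If $z\in\Theta$, this optimum is $z$, and the regret equals the total loss.

Fix $\zeta\in(0,1)$. Draw independent vectors
$$\mu\sim\mathcal N\Big(0,\frac{\zeta^2U^2}{mp}I\Big),\qquad\xi_{t,n}\sim\mathcal N\Big(0,\frac{\zeta^2V^2}{mp}I\Big)$$
in $\mathbb R^{mp}$, and set $z_{t,n}=\mu+\xi_{t,n}$. Let $\Pi$ be the projection onto $\Theta$. The *real run* uses the tasks $\mathcal T(\Pi z_{t,n})$. Given $\mu$, these tasks are i.i.d. Their law lies in $\mathcal P_V$, because $\|\Pi z_{t,n}-\Pi\mu\|\le\|\xi_{t,n}\|$.

The *ideal run* uses the same algorithm and seed on the tasks $\mathcal T(z_{t,n})$. In this run, $\theta^i_{t,n}$ is a function of the seed, the $K=K_{t,n}$ visible vectors and the first $i-1$ blocks of $z_{t,n}$. Condition on these. Different coordinates of the model are independent, so block $i$ of $z_{t,n}$ is conditionally Gaussian with covariance
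$$\frac{\zeta^2}{mp}\Big(V^2+\frac{V^2U^2}{V^2+KU^2}\Big)I_p=\frac{\zeta^2\Gamma(K)^2}{mp}I_p.$$

For a symmetric random vector $X$ and a fixed $x$, the triangle inequality gives $\mathbb E\|X-x\|=\frac12\mathbb E(\|X-x\|+\|X+x\|)\ge\mathbb E\|X\|$. Summing over the $m$ rounds, the expected loss on task $(t,n)$ in the ideal run is at least
$$G\sqrt m\,\zeta\,\Gamma(K)\,\gamma_p,\qquad\text{where }\gamma_p=\frac{\mathbb E\|\mathcal N(0,I_p)\|}{\sqrt p}\to1\text{ as }p\to\infty.$$

It remains to compare the runs. Each $z_{t,n}$ has law $\mathcal N(0,\zeta^2S^2I/(mp))$. So the event $E$ that all $NT$ vectors lie in $\Theta$ has probability tending to $1$ as $d\to\infty$. On $E$ the runs coincide. The real regret is always nonnegative. The ideal loss is at most $Gm(S+\|z_{t,n}\|)$, whose second moment is at most $(2GmS)^2$. By Cauchy–Schwarz, every algorithm satisfies, in the real run and for all $(t,n)$,
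$$\mathbb E[\mathbf R_{t,n}]\ge G\sqrt m\,\zeta\,\Gamma(K_{t,n})\,\gamma_p-2GmS\sqrt{\Pr(E^c)}.$$
The supremum over $\mathcal P_V$ is at least the average over $\mu$, both for $\mathbf R_{t,n}$ and for $\mathbf R_a$. Let $d\to\infty$ and then $\zeta\to1$. ∎

### D.2 Proof of Corollary 1

If $V\le S/2$, then $U^2\ge3V^2$. For $K\ge1$, using $\sqrt{1+x}\ge1+x/3$ on $[0,3]$,
$$\Gamma(K)\ge V\sqrt{1+\frac1{K+1/3}}\ge V\sqrt{1+\frac3{4K}}\ge V+\frac V{4K}.$$
Also $K_{1,n}=0$ and $\Gamma(0)=S\ge V+H/4$. The bound follows from $K_{t,n}\le N(t-1)$ and $\sum_{t=2}^T1/(t-1)\ge\ln T$. ∎

### D.3 Proof of Proposition 2

Let $\gamma=32\beta\sqrt{K/m}\le1/2$. We use two types of task. In both, the first $m/2$ losses are $G\xi_i\theta$, with independent signs $\xi_i\in\{-1,1\}$.

- In type 0, $\mathbb E\xi_i=\gamma$, the remaining losses are $G\theta$, and the optimum is $0$.
- In type 1, $\mathbb E\xi_i=-\gamma$, the remaining losses are $-G\theta$, and the optimum is $H$.

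Let $Y=\frac2{mH}\sum_{i\le m/2}\theta^i_{t,n}\in[0,1]$, and condition on the types of all tasks. Each action is independent of the sign in its round. So the expected regret on task $(t,n)$, divided by $G\sqrt m$, is at least $16\beta\sqrt KH\,\mathbb EY$ if the task has type 0. It is at least $16\beta\sqrt KH(1-\mathbb EY)$ if the task has type 1. Both bounds are nonnegative.

Write $\mathbb E_j$ for expectation when all visible tasks have type 0 and task $(t,n)$ has type $j$.

Suppose $\mathbb E_1Y\le1/2$. Give each task type 1 with probability $1/(2K)$, so that $V\le H/\sqrt{2K}$. The event defining $\mathbb E_1$ has probability at least $1/(4K)$. Hence $\beta V+\Delta\ge2\beta H/\sqrt K$. This gives $\Delta\ge H/\sqrt K$, which implies the claim.

Suppose instead $\mathbb E_1Y>1/2$. The variable $Y$ depends on the current task only through its signs. The likelihood ratio $W$ of the signs under type 1 against type 0 satisfies
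$$\mathbb E_0W^2=\Big(1+\frac{4\gamma^2}{1-\gamma^2}\Big)^{m/2}\le e^{3m\gamma^2}=e^{3072\beta^2K}.$$
By Cauchy–Schwarz and $Y^2\le Y$, we have $1/4\le(\mathbb E_1Y)^2\le\mathbb E_0Y\cdot\mathbb E_0W^2$. The distribution with only type 0 tasks has $V=0$, so
$$\Delta\ge16\beta\sqrt KH\,\mathbb E_0Y\ge He^{-3072\beta^2K}.\qquad∎$$
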